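# Asymptotically Optimal Rules for Choosing a Winner in a Sequential Debate

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal must decide which of two debaters is right, given that the right one has at least $m$ verifiable arguments and the wrong one has at most $n<m$. Heckett and Conitzer bounded the principal's error when the debaters speak simultaneously, and asked what can be guaranteed in extensive form. We answer this for debaters who know each other's arguments and make $d$ alternating public moves, citing one argument per move. If $n\to\infty$, $2\le d=o(\ln n/\ln\ln n)$ and $(\ln n)^{d-1}\ln(m/n)\to c\in(0,\infty)$, then the optimal worst-case error tends to
$$\tfrac12-\tfrac12(1-e^{-c})\,e^{-c/(e^c-1)}.$$
The principal attains this limit by tossing a biased coin in advance for every possible transcript. We also determine, up to an additive constant, the length of the shortest such debate that always finds the majority among $2n+1$ facts: it has $\ln n/\ln\ln n+O(1)$ moves. The lower bounds rest on a sharp moment inequality for monotone Boolean functions.

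## 1 Introduction

Courts, parliaments and seminar rooms all let each side answer what the other has said. Rebuttals take up the listener's time, so we would like to know how much each one buys, and which rule for naming the winner makes the best use of them. The same questions arise when a human judges a debate between AI systems.

Heckett and Conitzer [1] proposed a model in which these questions can be made precise. The judge, called the principal, can check that an argument is valid but need not understand its force. It is enough that the side in the right has more valid arguments to choose from. Their error bounds concern debates in which both sides speak once, at the same time. They observe that in an extensive-form debate the verdict can depend only on the path of play, and they ask whether error bounds can be proved under this constraint. We prove matching upper and lower bounds for debates in which the two sides take turns.

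**Running example.** We borrow the example of [1]. A politician consults two economists about the minimum wage. Among 200 historical periods, 32 support one economist and 8 support the other. Both economists know which periods these are, and the politician wants to side with the one who has 32. Heckett and Conitzer have each economist submit four periods simultaneously, and obtain a rule with error at most $3.5\times10^{-5}$.

Suppose instead that the first economist names one period, the second replies with one, and the first answers with one more. The politician now checks three periods instead of eight, and there is a rule with error below $10^{-9}$. If the economists still submit four periods each, but one submits after the other, there is a rule that never errs.

### 1.1 Related Work

For simultaneous debates with common knowledge, the upper bound of [1, Theorem 5.1] is a function of the ratio $m/n$. The worst-case error is at least $(2n-m)/(2m)$ [1, Theorem E.1], so these debates become useless as $m/n\to1$. Earlier, Glazer and Rubinstein [2] studied a listener who wants the majority of five facts and can hear two of them, and found that a sequential debate is best. Lipman and Seppi [3] showed how much a listener can infer when speakers move in turn and can refute one another.

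*AI safety via debate* [4] also relies on alternation. Brown-Cohen et al. [5] study how many bits a judge must inspect in a possibly long debate. Our principal reads the whole debate, and we count its moves.

An alternating game is an AND-OR formula, which links our problem to *circuit complexity*. Our upper bound uses Pearl's recursion for random game trees [6]. The way it amplifies a small advantage is familiar from the work of Valiant [7], O'Donnell and Wimmer [8] and Amano [9] on majority, and from the coin problem [10]. The sensitivity bounds of Boppana [11] and Rossman [12] likewise point to the order of magnitude $(\ln n)^{d-1}$. Those bounds lose a constant factor at every level of the formula, so they give neither the limiting error nor the debate length up to an additive constant. Section 4 removes this loss. Its underlying intuition, that inputs with many critical coordinates must be rare, comes from Paturi, Pudlák and Zane [13]. To our knowledge the inequality itself is new.

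### 1.2 Our Results

Our agents are computationally unbounded, and the principal knows $m$ and $n$. Unless we say otherwise, the agents know each other's available actions.

Our main result, Theorem 5.2, finds the limit of the optimal worst-case error when $2\le d=o(\ln n/\ln\ln n)$. The limit depends only on $(\ln n)^{d-1}\ln(m/n)$. Each additional move therefore divides the smallest detectable advantage $\ln(m/n)$ by $(1+o(1))\ln n$. Two moves already drive the error to zero whenever $m/n-1\gg1/\ln n$. The rule that attains the limit assigns independent random verdicts to transcripts and uses nothing about the game except $m$ and $n$.

We then treat all $n<m\le2n$ for large $n$, down to an advantage of a single action (Theorem 5.4). Let $d^*=\ln\frac{n}{m-n}/\ln\ln n$. With at most $d^*$ moves, the worst-case error is $\frac12-o(1)$. With $\lceil d^*\rceil+8$ moves, every game with at most $2^n$ potential actions has a rule with zero error. This determines the length of the shortest errorless Glazer–Rubinstein debate up to an additive constant.

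We also consider three changes to the format.

- If each move may carry one of $Q$ unverifiable comments, both results hold with $\ell=\ln(nQ)$ as the factor gained per move. The first then requires $d\ln\ell=o(\ln n)$.
- If the principal may interject random public questions, we prove a weaker lower bound, with $e\ell$ as the factor per move (Theorem 5.3).
- If the agents do not know each other's actions, then error bounded away from $\frac12$ requires $\Omega(m/(m-n))$ moves in the worst case (Proposition 3.4).

## 2 Setups

We begin with the games of [1].

**Definition 2.1.** A *common knowledge distinguishing debate game* is a tuple $B=(A,S,P,C_w,C_l)$. Here $A$ is a finite set of actions and $P$ is a distribution on a finite set $S$ of scenarios. In scenario $s$, the desired winner has the actions $C_w(s)\subseteq A$ and the desired loser has $C_l(s)\subseteq A$. Both also have a default action $\delta\notin A$. A fair coin decides whether agent 1 or agent 2 is the desired winner. The agents see the scenario and the coin, and the principal sees neither. For integers $m>n\ge1$, we call $B$ an *$(m,n)$-game* if $|C_w(s)|\ge m$ and $|C_l(s)|\le n$ for all $s$.

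Next we let the agents take turns. Fix an integer $Q\ge1$, and write $\ell=\ln(nQ)$ throughout. Taking $Q=1$ gives debates without comments.

**Definition 2.2.** A *move* consists of an action available to the mover, possibly $\delta$, and a comment from $\{1,\dots,Q\}$. Actions may be repeated. In a *$d$-move debate* the agents move alternately and publicly, starting with agent 1. A *policy*, announced in advance, is a map
$$M:\big((A\cup\{\delta\})\times\{1,\dots,Q\}\big)^d\to[0,1]$$
giving the probability that agent 1 wins after each transcript.

**Definition 2.3.** Let $v_M(X,Y)$ be the value to agent 1 of the resulting zero-sum game when agent 1 has actions $X$ and agent 2 has actions $Y$. The *error* of $M$ is
$$e_B(M)=\mathbb E_{s\sim P}\left[\frac{1-v_M(C_w(s),C_l(s))+v_M(C_l(s),C_w(s))}{2}\right].$$
A policy with zero error is *perfect*. The *optimal worst-case error* is $e_d(m,n)=\sup_B\min_M e_B(M)$, where $B$ ranges over $(m,n)$-games.

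In a few places, always flagged explicitly, we give the principal a more active role.

**Definition 2.4.** In a *policy with questions*, the principal publicly draws a question from a finite set before each move. The distribution of the question and the final verdict are announced functions of the history.

The following game is the hardest case of the setting of [2].

**Definition 2.5.** In the *$(m,n)$-majority game*, $A=\{1,\dots,m+n\}$, the desired winner has a uniformly random $m$-subset of $A$, and the desired loser has its complement.

Finally, for $0<c<\infty$ define
$$\varphi(c)=\min_{z>0}\frac{1-e^{-z}+e^{-ze^c}}2=\frac12-\frac12(1-e^{-c})\,e^{-c/(e^c-1)}.\tag{1}$$
The minimum is attained at $z=c/(e^c-1)$. With $\varphi(0)=\frac12$ and $\varphi(\infty)=0$, the function $\varphi$ is continuous and decreasing on $[0,\infty]$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

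## 3 Initial Observations

**Remark 3.1.** Giving an agent more actions cannot lower that agent's value. Additional moves cannot hurt the principal, who may ignore them.

In simultaneous debates, randomized verdicts can be strictly better than deterministic ones [1, Proposition 3.6]. This does not happen when the agents take turns.

**Proposition 3.2.** *Every game has a $d$-move policy of minimum error with values in $\{0,1\}$.*

*Proof.* Given $M$, let $M_\tau=\mathbf 1[M>\tau]$. Maxima and minima commute with non-decreasing maps, so $v_{M_\tau}=\mathbf 1[v_M>\tau]$. Hence $e_B(M)=\int_0^1e_B(M_\tau)\,d\tau$, and some $M_\tau$ is at least as good as $M$. ∎

All of our upper bounds use one construction. The *coin policy* with parameter $\rho\in(0,1)$ awards each transcript independently to the last mover with probability $\rho$, and otherwise to the other agent. The coins are tossed and published before the debate.

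**Proposition 3.3.** *Let $K_w=(m+1)Q$ and $K_l=(n+1)Q$. Define $\alpha_0=\rho$, $\beta_0=1-\rho$ and*
$$\alpha_{j+1}=\beta_j^{K_w},\qquad \beta_{j+1}=1-(1-\alpha_j)^{K_l}.\tag{2}$$
*Fix at least $m$ actions for the desired winner and at most $n$ for the desired loser. Under the $d$-move coin policy, the desired loser can force a win with probability at most $\alpha_d$ if the desired winner starts, and at most $\beta_d$ otherwise. In particular, the expected error in any $(m,n)$-game is at most $(\alpha_d+\beta_d)/2$.*

*Proof.* We prove the same bounds, by induction on $j$, for positions with $j$ moves left. The case $j=0$ is the definition of the policy, where the agent "to move" is the one who did not move last. Different moves lead to disjoint sets of transcripts, so the outcomes of the resulting subgames are independent. The desired winner, when moving, loses only if all of at least $K_w$ moves lose. The desired loser, when moving, wins only if one of at most $K_l$ moves wins. This gives (2). ∎

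The claims in the running example follow from (2); see Appendix B.

The proposition needs the desired winner to know the opponent's actions. The next result adapts the imitation argument of [1, Theorem 5.5] to show what happens otherwise.

**Proposition 3.4.** *Suppose each agent sees only their own role, their own actions and the public history, and error is measured by the values of the resulting Bayesian games. Then there is an $(m,n)$-game in which every $d$-move policy has error at least $\frac12\left(1-\lceil d/2\rceil\frac{m-n}{m}\right)$.*

*Proof.* Let $|A|=m$. Give the desired winner all of $A$ and the desired loser a uniformly random $n$-subset. Fix a policy. Let $\sigma_1,\sigma_2$ be optimal strategies when both agents have all of $A$, with values $v_1+v_2=1$.

As the desired loser, agent $i$ follows $\sigma_i$ for as long as the prescribed actions are available. The opponent's strategy depends only on the history, so the unrestricted play of $\sigma_i$ against it is independent of the random subset. That play uses at most $\lceil d/2\rceil$ actions of agent $i$, each unavailable with probability at most $(m-n)/m$. So agent $i$ wins with probability at least $v_i\left(1-\lceil d/2\rceil\frac{m-n}m\right)$. Now average over $i$. ∎

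## 4 Sensitivity Results

To prove that no policy beats the coin policy, we bound how quickly the value of a debate can change as evidence shifts toward agent 1.

Let $I$ be a finite set, with a real offset $o_i$ for each $i\in I$. For $\theta\in\mathbb R$ put
$$p_i=\frac{e^{\theta+o_i}}{1+e^{\theta+o_i}},\qquad q_i=1-p_i,$$
so that $p_i'=p_iq_i$. Let $\mu_\theta$ be the law of the random subset of $I$ that contains each $i$ independently with probability $p_i$. In this section $\mathbb E$ denotes expectation under $\mu_\theta$. We write $x+i$ and $x-i$ for adding and removing an element. For $i\notin x$,
$$\mu_\theta(x)\,p_i=\mu_\theta(x+i)\,q_i.\tag{3}$$

**Definition 4.1.** Let $v:2^I\to[0,1]$ be monotone (non-decreasing). Its *up-rate* and *down-rate* are
$$U_v(x)=\sum_{i\notin x}p_i\big(v(x+i)-v(x)\big),\qquad D_v(x)=\sum_{j\in x}q_j\big(v(x)-v(x-j)\big).$$
For an integer $k\ge1$, let
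$$\mathcal U_k(v)=\int_{\mathbb R}\mathbb E[U_v^{k+1}]\,d\theta,\qquad \mathcal D_k(v)=\int_{\mathbb R}\mathbb E[D_v^{k+1}]\,d\theta.$$

Differentiating and using (3) gives $\frac{d}{d\theta}\mathbb E[v]=\mathbb E[U_v]=\mathbb E[D_v]$. This quantity has integral at most 1 and decays exponentially as $\theta\to\pm\infty$. The rates are bounded by $|I|$, so all the integrals are finite. Moreover,
$$D_v\le1\ \Rightarrow\ \mathcal D_k(v)\le1,\qquad U_v\le1\ \Rightarrow\ \mathcal U_k(v)\le1.\tag{4}$$
Replacing $v(x)$ by $1-v(I\setminus x)$ and negating $\theta$ and the offsets exchanges the two rates. We call this *duality*.

When agent 1 is to move, the down-rate is easy to control: agent 1 can keep playing the same best move unless the loss of an element spoils it. When agent 2 is to move, the up-rate is easy to control. We therefore need to convert between the two rates, and we start with an identity.

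**Lemma 4.2.** *Let $f:2^I\to\{0,1\}$ be monotone. Let $F(x,\theta)$ be differentiable in $\theta$ and vanish whenever $f(x)=1$. Define*
$$LF(x)=\partial_\theta F(x)+\sum_{j\in x}q_j\big(F(x)-F(x-j)\big)\quad\text{if }f(x)=0,$$
*and $LF(x)=0$ otherwise. Then $\frac d{d\theta}\mathbb E[F]=\mathbb E[LF]-\mathbb E[U_fF]$.*

*Proof.* We have $\partial_\theta\mu_\theta(x)=\mu_\theta(x)\big(\sum_{j\in x}q_j-\sum_{j\notin x}p_j\big)$. Therefore
$$\frac d{d\theta}\mathbb E[F]=\mathbb E[\partial_\theta F]+\sum_x\sum_{j\in x}\mu_\theta(x)q_jF(x)-\sum_x\sum_{j\notin x}\mu_\theta(x)p_jF(x).$$
In the last sum, the pairs with $f(x+j)=1$ contribute $\mathbb E[U_fF]$. By (3) with $y=x+j$, the remaining pairs contribute $\sum_{y:f(y)=0}\sum_{j\in y}\mu_\theta(y)q_jF(y-j)$. ∎

**Theorem 4.3.** *Let $v:2^I\to[0,1]$ be monotone and let $k\ge1$. Then*
$$\mathcal U_k(v)\le\kappa\,\mathcal D_k(v)\qquad\text{and}\qquad\mathcal D_k(v)\le\kappa\,\mathcal U_k(v),$$
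*where $\kappa=k!$ if $v$ takes values in $\{0,1\}$, and $\kappa=(k+1)k^k$ in general.*

The constant $k!$ cannot be improved. For the OR of $r$ variables with equal offsets, $\mathcal D_k\le1$, while $\mathcal U_k=r^{k+1}k!\,(r-1)!/(r+k)!\to k!$ as $r\to\infty$.

*Proof.* By duality it suffices to prove the first inequality. We treat Boolean $v=f$ here. The general case, which is needed only for policies with questions, is in Appendix A.

Write $U=U_f$ and $D=D_f$. Call $i$ *pivotal at $x$* if $f(x)=0$ and $f(x+i)=1$. Call $j$ *critical in $y$* if $f(y)=1$ and $f(y-j)=0$. For integers $b\ge0$, define
$$H_b(x)=\sum_{i\text{ pivotal at }x}p_i\,D(x+i)^b.$$
Then $H_0=U$, and (3) gives
$$\mathbb E[H_b]=\mathbb E[D^{b+1}].\tag{5}$$

*Step 1: removing an element.* Fix $x$ with $f(x)=0$ and fix $j\in x$. Suppose $i$ is pivotal at $x$ and $j$ is not critical in $x+i$. Then $i$ is still pivotal at $x-j$. By monotonicity, every element critical in $x+i$ is also critical in $x+i-j$, so $D(x+i-j)\ge D(x+i)$. Hence
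$$H_b(x-j)\ge H_b(x)-r_{b,j}\ge0,\qquad\text{where}\quad r_{b,j}=\sum_{\substack{i\text{ pivotal at }x\\ j\text{ critical in }x+i}}p_iD(x+i)^b.\tag{6}$$
If $i$ is pivotal at $x$, the critical elements of $x+i$ are $i$ itself and some elements of $x$. Thus
$$\sum_{j\in x}q_jr_{b,j}=\sum_{i\text{ pivotal at }x}p_iD(x+i)^b\big(D(x+i)-q_i\big).$$
Each $D(x+i)$ is non-increasing in $\theta$, so $\partial_\theta H_b(x)\le\sum_{i\text{ pivotal at }x}p_iq_iD(x+i)^b$. Adding these,
$$\partial_\theta H_b(x)+\sum_{j\in x}q_jr_{b,j}\le H_{b+1}(x).\tag{7}$$

*Step 2: products.* Let $a\ge0$ be an integer. Whenever $0\le r_t\le h_t$, we have
$$\prod_th_t-\prod_t(h_t-r_t)\le\sum_tr_t\prod_{t'\ne t}h_{t'}.$$
Together with (6), (7) and the product rule, this gives
$$L(H_0^aH_b)\le aH_0^{a-1}H_1H_b+H_0^aH_{b+1}\le(a+1)H_0^aH_{b+1}.$$
The last step is Chebyshev's sum inequality $H_1H_b\le H_0H_{b+1}$. By Lemma 4.2,
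$$\frac d{d\theta}\mathbb E[U^aH_b]\le(a+1)\,\mathbb E[U^aH_{b+1}]-\mathbb E[U^{a+1}H_b].\tag{8}$$

*Step 3: integration.* The expectation $\mathbb E[U^aH_b]$ is at most $|I|^{a+b}\,\mathbb E[U]$, so it vanishes as $\theta\to\pm\infty$. Integrating (8) yields
$$\int\mathbb E[U^{a+1}H_b]\,d\theta\le(a+1)\int\mathbb E[U^aH_{b+1}]\,d\theta.$$
Apply this with $(a,b)=(k-1,0),(k-2,1),\dots,(0,k-1)$ and use (5):
$$\mathcal U_k(f)=\int\mathbb E[U^kH_0]\,d\theta\le k!\int\mathbb E[H_k]\,d\theta=k!\,\mathcal D_k(f).\qquad∎$$

We now apply the theorem once per move. An *encoding* lets a set $x\subseteq I$ determine both agents' actions, in such a way that each statement "agent 1 has $a$" and each statement "agent 2 lacks $a$" is equivalent to $i\in x$ for some $i\in I$. Under an encoding, the value of a debate is a monotone function of $x$.

**Lemma 4.4.** *Let $v$ be the value of a $d$-move debate under an encoding, and let $N=(|A|+1)Q\ge2$. Then*
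$$\mathcal D_k(v)\le3(N\kappa)^{d-1},$$
*where $\kappa=k!$ for a $\{0,1\}$-valued policy and $\kappa=(k+1)k^k$ for a policy with questions.*

*Proof.* If $g=\max_tg_t$ and $g_t$ attains the maximum at $x$, then $D_g(x)\le D_{g_t}(x)$. With the dual statement, this gives
$$\mathcal D_k(\max_tg_t)\le\sum_t\mathcal D_k(g_t),\qquad\mathcal U_k(\min_tg_t)\le\sum_t\mathcal U_k(g_t).\tag{9}$$

Let $T_1=1$ and $T_{j+1}=N\kappa(T_j+1)$. Let $g$ be the value, as a function of $x$, of the continuation after a fixed history with $j$ moves left. We claim that $\mathcal D_k(g)\le T_j$ if agent 1 is to move, and that $\mathcal U_k(g)\le T_j$ if agent 2 is to move. The two cases are dual, so consider the first. We have
$$g=\max_t\min(\chi_t,g_t).$$
Here $t$ ranges over the $N$ potential moves, $\chi_t(x)$ indicates that move $t$ is available, and $g_t$ is the value after that move.

If $j=1$, each $g_t$ is constant. Removing an element can then lower $g$ only by disabling a fixed best move, so $D_g\le1$ and (4) applies. For $j>1$, we have $\mathcal U_k(\chi_t)\le1$ by (4). So (9), Theorem 4.3 and induction give
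$$\mathcal D_k(g)\le\sum_t\kappa\,\mathcal U_k\big(\min(\chi_t,g_t)\big)\le N\kappa(1+T_{j-1})=T_j.$$
A question replaces $g$ by an average of such functions. This preserves the claim because $\mathcal D_k$ and $\mathcal U_k$ are convex.

Finally, $T_{j+1}+2\le N\kappa(T_j+2)$, so $T_d\le3(N\kappa)^{d-1}$. ∎

We will use this lemma with $\ell\ge5$, $|A|\le2n\ell$ and $k=\lceil\ell\rceil$. Then $N^{1/k}\le e(3\ell)^{1/\ell}$, and $(k!)^{1/k}=(\ell/e)\exp(O(\ln\ell/\ell))$ by Stirling's formula. The factors of $e$ cancel, so for $\{0,1\}$-valued policies,
$$\mathcal D_k(v)^{1/k}\le\ell^{d-1}\exp\big(O(d\ln\ell/\ell)\big).\tag{10}$$
For policies with questions, (10) holds with $(e\ell)^{d-1}$ in place of $\ell^{d-1}$.

The last lemma turns this moment bound into a bound on winning probabilities.

**Lemma 4.5.** *Let $f:2^I\to\{0,1\}$ be monotone and nonconstant, let $k\ge2$, and let $z(\theta)=-\ln\mu_\theta(f=0)$. Then*
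$$(\ln z)'\le\big(\mathcal D_k(f)\,e^z/z\big)^{1/k}.$$

*Proof.* We have $z'=e^z\,\mathbb E[U]=e^z\,\mathbb E[D]$. Use (8) with $a=b=0$, then (5), and then Cauchy–Schwarz on the event $\{f=0\}$:
$$\frac d{d\theta}\mathbb E[U]\le\mathbb E[D^2]-\mathbb E[U^2]\le\mathbb E[D^2]-e^z\,\mathbb E[U]^2.$$
It follows that $z''\le e^z\,\mathbb E[D^2]$. Both $z$ and $z'$ vanish as $\theta\to-\infty$. By Hölder's inequality,
$$z'(\theta)\le\int_{-\infty}^\theta e^z\,\mathbb E[D^2]\le\mathcal D_k(f)^{1/k}\left(\int_{-\infty}^\theta e^{kz/(k-1)}\,\mathbb E[D]\right)^{1-1/k}.$$
The last integral equals $\int_0^{z(\theta)}e^{t/(k-1)}dt$, which is at most $z(\theta)e^{z(\theta)/(k-1)}$. Dividing by $z(\theta)$ finishes the proof. ∎

## 5 Error Bounds

We first analyze the coin policy. The principal tunes $\rho$ so that, at each stage, only a few of the roughly $e^\ell$ available moves are winning. The probability that a given move is winning is then about $e^{-\ell}$. A relative change of $\varepsilon$ in that exponent produces a relative change of about $\ell\varepsilon$ in the expected number of winning moves, which is the exponent at the next stage.

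**Lemma 5.1.** *Let $n<m\le2n$ and $\ell\ge5$. Put*
$$\Delta=\ln\frac{m+1}{n+1},\qquad\lambda=\ell-\ln(3\ell),\qquad\gamma=\left(\frac1{\lambda^{d-1}\Delta}+\frac1{\lambda-1}\right)^{-1}.$$
*For every $\zeta\in[e^{-\ell},1]$ there is a $\rho$ with $\beta_d=1-e^{-\zeta}$ and $\alpha_d\le\exp(-\zeta e^\gamma)$. Consequently, some coin policy has expected error at most $\varphi(\gamma)$ in every $(m,n)$-game.*

*Proof.* Let $\psi(t)=-\ln(1-e^{-t})$. This function is its own inverse on $(0,\infty)$, and it satisfies $\ln(1/t)\le\psi(t)\le\ln(1+1/t)$. Set $Z_j=-\ln\alpha_j$ and $z_j=-\ln(1-\beta_j)$. Then (2) becomes
$$Z_0=z_0=-\ln\rho,\qquad Z_{j+1}=K_w\psi(z_j),\qquad z_{j+1}=K_l\psi(Z_j).$$
Let $\Delta_j=\ln(Z_j/z_j)$, so that $\Delta_1=\Delta$. The function $e^t\psi(t)=\sum_{r\ge1}e^{-(r-1)t}/r$ is decreasing. By induction, therefore, $Z_j\ge z_j$ and
$$\Delta_{j+1}=\Delta+\ln\frac{\psi(z_j)}{\psi(Z_j)}\ge Z_j-z_j=Z_j(1-e^{-\Delta_j}).\tag{11}$$

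Let $y_d,y_{d-1},y_{d-2},\dots$ denote the sequence $z_d,Z_{d-1},z_{d-2},\dots$. Then $y_j=\psi(y_{j+1}/K)$, where $K$ alternates between $K_l$ and $K_w$, both of which lie in $[e^\ell,3e^\ell]$. Set $y_d=\zeta$, run this recursion down to $y_0$, and choose $\rho=e^{-y_0}$. If $y_{j+1}\in[e^{-\ell},3\ell]$, the bounds on $\psi$ give
$$2<\lambda\le y_j\le\ln(1+3e^{2\ell})\le3\ell.$$
Hence $Z_j\ge y_j\ge\lambda$ for all $j<d$.

Since $1/(1-e^{-t})\le1+1/t$, inequality (11) now gives $1/\Delta_{j+1}\le(1+1/\Delta_j)/\lambda$ for $1\le j<d$. Iterating yields $\Delta_d\ge\gamma$, which proves the first claim. For the second, take $\zeta=\gamma/(e^\gamma-1)$. This lies in $[e^{-\gamma},1]$ and $\gamma<\ell$, so Proposition 3.3 and (1) apply. ∎

We can now prove the main theorem.

**Theorem 5.2.** *Let $n\to\infty$, and let $m>n$, $d\ge2$ and $Q\ge1$ depend on $n$ so that $d\ln\ell=o(\ln n)$. If $\ell^{d-1}\ln(m/n)\to c\in[0,\infty]$, then*
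$$e_d(m,n)\to\varphi(c).$$
*Moreover, a coin policy whose parameter depends only on $m,n,d,Q$ has expected error at most $\varphi(c)+o(1)$ in every $(m,n)$-game.*

*Proof.* The hypothesis implies that $d\ln\ell/\ell\to0$ and that $\ell^{d-1}=n^{o(1)}$.

*Upper bound.* We may replace $m$ by $\min(m,2n)$. This only enlarges the class of games, and it does not change $c$ because $d\ge2$. In Lemma 5.1 we then have $\Delta\sim\ln(m/n)$, $\lambda^{d-1}\sim\ell^{d-1}$ and $\lambda\to\infty$. So $\gamma\to c$, and the upper bound follows.

*Lower bound.* We may assume $c<\infty$, so $m/n\to1$. Let $|A|=\lceil n\ln n\rceil$ and put
$$\pi_w=\frac{m+n^{2/3}}{|A|},\qquad\pi_l=\frac{n-n^{2/3}}{|A|}.$$
Give each action to the desired winner with probability $\pi_w$ and to the desired loser with probability $\pi_l$, all independently. By Chebyshev's inequality, with probability $1-o(1)$ the winner has at least $m$ actions and the loser has at most $n$. Conditioning on this event produces an $(m,n)$-game and changes every policy's error by $o(1)$, uniformly. It therefore suffices to bound the error in the unconditioned game. By Proposition 3.2, we may take the policy to be $\{0,1\}$-valued.

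Let $I=\{1,2\}\times A$. Let $(1,a)\in x$ mean that agent 1 has $a$, and let $(2,a)\in x$ mean that agent 2 lacks $a$. The value of the debate is a monotone Boolean function $f(x)$. If $f$ is constant, the error is $\frac12$, so assume it is not. Writing $\operatorname{logit}p=\ln\frac p{1-p}$, choose
$$o_{(1,a)}=\operatorname{logit}\pi_l,\qquad o_{(2,a)}=-\operatorname{logit}\pi_w,\qquad\theta_1=\operatorname{logit}\pi_w-\operatorname{logit}\pi_l.$$
Then $x$ has law $\mu_0$ when agent 1 is the desired loser, and law $\mu_{\theta_1}$ when agent 1 is the desired winner. With $z$ as in Lemma 4.5, the error is
$$\tfrac12\big(1-e^{-z(0)}+e^{-z(\theta_1)}\big).\tag{12}$$

Since $\pi_w\to0$,
$$\theta_1=\int_{\pi_l}^{\pi_w}\frac{dp}{p(1-p)}\le\frac{\ln(\pi_w/\pi_l)}{1-\pi_w}=(1+o(1))\left(\ln\frac mn+O(n^{-1/3})\right).$$
With $k=\lceil\ell\rceil$, inequality (10) therefore gives $\theta_1\mathcal D_k(f)^{1/k}\le c+o(1)$, uniformly over policies.

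Fix $\eta\in(0,1)$, and let $\tilde z=\min(\max(z,\eta),1/\eta)$. For $z\in[\eta,1/\eta]$ we have $(e^z/z)^{1/k}=1+o(1)$. Integrating Lemma 4.5 over $[0,\theta_1]$ thus gives
$$\tilde z(\theta_1)\le e^{c+o(1)}\,\tilde z(0).$$
Also $|e^{-z}-e^{-\tilde z}|\le\eta$. By (1), the error (12) is at least $\varphi(c)-\eta-o(1)$. Since $\eta$ was arbitrary, the theorem follows. ∎

The independent sampling in this proof cannot resolve an advantage smaller than $\sqrt n$ actions. For such advantages we use the majority game, whose action sets have exact sizes.

**Theorem 5.3.** *Let $n<m\le2n$, $\ell\ge5$ and $1\le d\le\ell/\ln\ell$. Every $d$-move policy for the $(m,n)$-majority game has error at least*
$$\frac12-O\left(\sqrt{\ell^{d-1}\,\frac{m-n}n}\right).$$
*For policies with questions, the same holds with $(e\ell)^{d-1}$ in place of $\ell^{d-1}$.*

*Proof.* If there are no questions, assume by Proposition 3.2 that the policy is $\{0,1\}$-valued. Take $I=A$, let $x$ be agent 1's set, and set all offsets to zero. Agent 2 holds the complement of $x$, so this is an encoding. Let $v(x)$ be the value of the debate.

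Write $V=m+n$. Let $\bar v_t$ be the average of $v$ over sets of size $t$, and let $g_t=\bar v_t-\bar v_{t-1}\ge0$. The error is $(1-\Gamma)/2$, where $\Gamma=\sum_{t=n+1}^mg_t$.

All the $p_i$ equal a common value $p$, so $D_v(x)=(1-p)\sum_{j\in x}(v(x)-v(x-j))$. Over sets of size $t$, this sum has average $tg_t$. Jensen's inequality and the substitution $d\theta=dp/(p(1-p))$ give
$$\mathcal D_k(v)\ge\sum_{t=n+1}^m(tg_t)^{k+1}\binom Vt\int_0^1p^{t-1}(1-p)^{V-t+k}\,dp.$$
The function $t\binom Vtp^{t-1}(1-p)^{V-t}$ is a probability density on $[0,1]$ with mean $t/(V+1)$. Also $t(V+1-t)/(V+1)\ge n/2$ for $n<t\le m$. Two more applications of Jensen's inequality give
$$\mathcal D_k(v)\ge\sum_{t=n+1}^mg_t^{k+1}\left(\frac{t(V+1-t)}{V+1}\right)^k\ge\Gamma^{k+1}\left(\frac n{2(m-n)}\right)^k.$$
Since $\Gamma\le1$, we conclude that
$$\Gamma^2\le\Gamma^{1+1/k}\le\frac{2(m-n)}n\,\mathcal D_k(v)^{1/k}.$$
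Now apply (10), whose exponential factor is $O(1)$ because $d\le\ell/\ln\ell$. ∎

A few moves beyond this bound, the principal can eliminate error altogether.

**Theorem 5.4.** *Let $n$ be sufficiently large, $n<m\le2n$ and $Q\ge1$. Put $d^*=\ln\frac n{m-n}\big/\ln\ell$.*

1. *If $d\le d^*$, every $d$-move policy for the $(m,n)$-majority game has error at least $\frac12-O(\ell^{-1/2})$.*
2. *If $d\ge\lceil d^*\rceil+8$, every $(m,n)$-game with $|A|\le2^n$ has a perfect $d$-move policy.*

*Proof.* We have $(m-n)/n=\ell^{-d^*}$ and $d^*\le\ell/\ln\ell$. So the first part follows from Theorem 5.3.

For the second part, apply Lemma 5.1 with $\zeta=1$ and $d_0=\lceil d^*\rceil+2$ moves. We have $\Delta\ge(m-n)/(m+1)\ge\ell^{-d^*}/3$. Also $(\lambda/\ell)^{d_0-1}=\Omega(1)$, because $d_0\le\ell/\ln\ell+3$. Hence $\gamma=\Omega(\ell)$, and so
$$\beta_{d_0}=1-1/e,\qquad\alpha_{d_0}\le\exp\big(-e^{\Omega(\ell)}\big).$$

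Keep the same $\rho$, and let $\varepsilon_j=\max(K_l\alpha_j,\beta_j)$. Then $\varepsilon_{d_0}\le2/3$ for large $n$. By (2) we have $\beta_{j+1}\le K_l\alpha_j$, and therefore $\varepsilon_{j+2}\le K_l\varepsilon_j^{K_w}$. For large $n$ we also have $K_l(2/3)^{K_w/2}\le1$. Thus $\varepsilon_{j+2}\le\varepsilon_j^{n/2}$ whenever $\varepsilon_j\le2/3$. Three applications give
$$\varepsilon_{d_0+6}\le(2/3)^{n^3/8}.$$

Consider all ways to choose the desired winner, exactly $m$ actions for that agent, and at most $n$ actions for the other. There are at most $2\cdot2^{nm}(2^n+1)^n\le2^{4n^2}$ of them. By Proposition 3.3 and a union bound, some outcome of the coins lets the desired winner force a win in all of these cases, in a debate of $d_0+6$ moves. Remark 3.1 extends this to larger action sets for the desired winner and to longer debates. ∎

**Corollary 5.5.** *Suppose each of $2n+1$ facts supports one of the two agents. Both agents know all the facts, and a move consists of citing a fact in one's own favor or passing. For large $n$, the least $d$ for which some $d$-move policy always selects the agent with the majority satisfies*
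$$\frac{\ln n}{\ln\ln n}<d<\frac{\ln n}{\ln\ln n}+9.$$

*Proof.* Apply Theorem 5.4 with $m=n+1$ and $Q=1$. ∎

## 6 Future research

For policies with questions, our bounds leave a gap of a factor $e$ per move. We do not know whether random questions can improve the limit in Theorem 5.2. Our lower bounds also do not cover private cross-examination or several rounds of simultaneous speech.

Propositions 3.3 and 3.4 describe agents who know either everything or nothing about each other's evidence beyond the prior. It would be useful to know how much of the factor $\ell$ per move survives with partial knowledge.

Finally, the coin policy is a large table, and playing optimally against it by backward induction involves on the order of $(mQ)^d$ transcripts. This is polynomial in $mQ$ for fixed $d$, but not for the debates of Corollary 5.5. Can a concisely described rule reach the same bounds while giving the desired winner an efficient strategy?

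## References

[1] A. Heckett and V. Conitzer. Designing rules for choosing a winner in a debate. arXiv:2511.23454, 2025.

[2] J. Glazer and A. Rubinstein. Debates and decisions: On a rationale of argumentation rules. *Games and Economic Behavior*, 36(2):158–173, 2001.

[3] B. Lipman and D. Seppi. Robust inference in communication games with partial provability. *Journal of Economic Theory*, 66(2):370–405, 1995.

[4] G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.

[5] J. Brown-Cohen, G. Irving, S. C. Marshall, I. Newman, G. Piliouras, and M. Szegedy. Debate is efficient with your time. arXiv:2602.08630, 2026.

[6] J. Pearl. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence*, 14(2):113–138, 1980.

[7] L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3):363–366, 1984.

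[8] R. O'Donnell and K. Wimmer. Approximation by DNF: Examples and counterexamples. In *ICALP*, 2007.

[9] K. Amano. Bounds on the size of small depth circuits for approximating majority. In *ICALP*, 2009.

[10] N. Limaye, K. Sreenivasaiah, S. Srinivasan, U. Tripathi, and S. Venkitesh. A fixed-depth size-hierarchy theorem for $\mathrm{AC}^0[\oplus]$ via the coin problem. arXiv:1809.04092, 2018.

[11] R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63(5):257–261, 1997.

[12] B. Rossman. The average sensitivity of bounded-depth formulas. In *FOCS*, 2015. arXiv:1508.07677.

[13] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *FOCS*, 1997.

## A Theorem 4.3 Proof Completion

Let $v:2^I\to[0,1]$ be monotone. Fix $\tau\in[0,1]$, and let $L$ be the operator of Lemma 4.2 for $f_\tau=\mathbf 1[v>\tau]$. Let $J_\tau(x)=\{i:v(x)\le\tau<v(x+i)\}$, and define
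$$R_\tau(x)=\sum_{i\in J_\tau(x)}p_i\big(v(x+i)-\tau\big).$$

Suppose $v(x)\le\tau$ and $j\in x$. Then $R_\tau(x-j)\ge\sum_{i\in J_\tau(x)}p_i\big(v(x+i-j)-\tau\big)$, so
$$R_\tau(x)-R_\tau(x-j)\le\sum_{i\in J_\tau(x)}p_i\big(v(x+i)-v(x+i-j)\big).$$
Also $\partial_\theta R_\tau(x)\le\sum_{i\in J_\tau(x)}p_iq_i\big(v(x+i)-v(x)\big)$. Together these give
$$LR_\tau(x)\le\sum_{i\in J_\tau(x)}p_iD_v(x+i).$$
By convexity of $t\mapsto t^k$, we have $L(R_\tau^k)\le kR_\tau^{k-1}LR_\tau$.

Let $\nu_\tau$ be the finite measure on triples $(\theta,x,i)$ with $i\in J_\tau(x)$ that has weight $\mu_\theta(x)p_i\,d\theta$. Apply Lemma 4.2 to $F=R_\tau^k$ and integrate over $\theta$. The boundary terms vanish because $R_\tau\le U_{f_\tau}$, and we obtain
$$\int R_\tau(x)^k\,d\nu_\tau\le k\int R_\tau(x)^{k-1}D_v(x+i)\,d\nu_\tau.$$
By Hölder's inequality,
$$\int R_\tau(x)^k\,d\nu_\tau\le k^k\int D_v(x+i)^k\,d\nu_\tau.\tag{13}$$

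Now integrate (13) over $\tau\in[0,1]$. As $\tau$ goes from $v(x)$ to 1, the quantity $R_\tau(x)$ decreases continuously from $U_v(x)$ to 0, with derivative $-\sum_{i\in J_\tau(x)}p_i$ almost everywhere. So the left side integrates to $\mathcal U_k(v)/(k+1)$. The right side integrates to
$$k^k\int\sum_x\sum_{i\notin x}\mu_\theta(x)p_i\big(v(x+i)-v(x)\big)D_v(x+i)^k\,d\theta,$$
which equals $k^k\mathcal D_k(v)$ by (3). Hence $\mathcal U_k(v)\le(k+1)k^k\,\mathcal D_k(v)$. ∎

## B Running Example Parameter Setting

*Three moves, one period each.* Here $K_w=33$ and $K_l=9$. Choose $\rho$ with $(1-\rho)^9=\frac12$. Then (2) gives $\alpha_1=2^{-11/3}$ and $\beta_1=\frac12$, followed by $\alpha_2=2^{-33}$ and $\beta_2<0.523$. Finally,
$$\alpha_3<0.523^{33}<5.2\times10^{-10},\qquad\beta_3\le9\cdot2^{-33}<1.1\times10^{-9}.$$
The expected error is below $10^{-9}$, so some policy has error below $10^{-9}$.

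*Two moves, four periods each.* Here $K_w=\binom{32}4+1=35961$ and $K_l=\binom84+1=71$. Choose $\rho$ with $(1-\rho)^{71}=\frac1{20}$. Then $\alpha_2=0.95^{35961}$ and $\beta_2\le71\cdot20^{-506}$, and both are below $10^{-600}$. Each period supports the first economist, the second, or neither, so there are at most $3^{200}<10^{96}$ cases to consider. By a union bound, some policy is correct in all of them.
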